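\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amssymb,amsmath,mathrsfs,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Poly}{\mathscr{P}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\headers{Sharp dimension dependence in derivative approximation}{}

\title{Sharp dimension dependence in Sobolev interpolation and in
derivative approximation by shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds of Li and Lu for derivative approximation by shallow ReLU$^k$
networks on $(0,1)^d$ contain two constants whose growth in $d$ was left open.
One is the constant of the interpolation inequality between $L^p$, $W^{m,p}$ and
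$W^{k,p}$. The other is the largest ratio $M(d)$ of the variation norm to the
$L^2$ norm on polynomials of degree at most $k$. We determine both, up to factors
depending only on $k$ and $p$. For the standard Sobolev norms and
$1\le p<\infty$, the interpolation constant has order
$d^{\frac{m(k-m)}{k}(\frac1p-\frac12)_+}$. For $0<m<k$ it is therefore bounded
exactly when $p\ge2$. A cone condition alone gives no polynomial bound: for
$0<m<k$ and each fixed aperture below $\pi/2$, we construct domains on which the
constant is exponentially large in $d$. The ratio $M(d)$ has order
$d^{(k-1)/2}$. As an application, we show for $1\le m\le k$ that the optimal
$W^{m,1}$ error on the extended Barron unit ball, under $L^1$ noise of level
$\delta$, has order $\min\{1,(d^{m/2}\delta)^{1-m/(k+1)}\}$. Tikhonov
regularization with an $L^1$ misfit and at least $\delta^{-2}$ neurons attains
this order.
\end{abstract}

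\section{Introduction}\label{se_intro}

We study how the dimension $d$ affects the recovery of a function $f$ and its
derivatives on $\Omega=(0,1)^d$ from data $f^\delta$ with
\begin{equation}\label{eq:noise}
  \|f-f^\delta\|_{L^p(\Omega)}\le\delta .
\end{equation}
The approximants of interest are the shallow networks
\begin{equation}\label{eq:shallow}
  g(x)=\frac1n\sum_{i=1}^n a_i\sigma_k(w_i\cdot x+b_i),\qquad
  \sigma_k(t)=(\max\{0,t\})^k .
\end{equation}
Their size can be measured by the (extended) Barron norm \cite{EMW,LLMP}, the
variation norm \cite{SX}, or the Radon-BV seminorm \cite{PN}. The interest of
these norms in high dimension comes from the approximation rate $n^{-1/2}$ of
Maurey and Barron \cite{Barron}.

Differentiation of noisy data is ill-posed. Tikhonov regularization over the
networks \eqref{eq:shallow} was analyzed in \cite{LLMP}, and Li and Lu \cite{LL}
traced the dependence on $d$ for all three penalties. Their analysis passes
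through the interpolation inequality
\begin{equation}\label{eq:interp}
  \|u\|_{W^{m,p}(\Omega)}\le K(d,k,m,p)\,
  \|u\|_{W^{k,p}(\Omega)}^{m/k}\,\|u\|_{L^p(\Omega)}^{1-m/k}.
\end{equation}
In \cite[Lemma 5.1]{LL} it is asserted that $K\sim d^{c(k,m,p)}$ on domains with
a cone condition, with an exponent that is finite, positive for $m\ge1$, and not
computed. For $k=2$ and $m=1$ the estimate given there is
$\mathcal O(d^{2+1/p})$. A second constant enters through the Radon-BV penalty.
It is the least $M(d)$ such that
\begin{equation}\label{eq:M}
  \|P\|_{\PP_k}\le M(d)\|P\|_{L^2(\Omega)}\qquad\text{for all }P\in\Poly_k,
\end{equation}
where $\|\cdot\|_{\PP_k}$ is the variation norm and $\Poly_k$ denotes the
polynomials of degree at most $k$. The bound $M(d)\gtrsim d^{-k/2}$ is proved in
\cite[Lemma 3.5]{LL}, and the sharp order is posed there as an open problem.

In a fixed dimension, \eqref{eq:interp} is classical \cite{Nirenberg,Adams}, and
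the range of validity of its fractional versions is known \cite{BM}. Explicit
constants have been obtained for $L^2$-based inequalities on $\R^d$ \cite{MP} and
for a first-order Gagliardo--Nirenberg--Sobolev inequality on cubes \cite{BVV}.
For $p=2$ on the torus, Fourier series give a dimension-free constant, as noted
in \cite{LL}. On the network side, Siegel and Xu \cite{SX} proved that the
variation norm is equivalent to the sum of the $L^2$ norm and the Radon-BV
seminorm, with unspecified dependence on $d$. More recent work gives sharp Besov
embeddings in a fixed dimension \cite{LW} and extends the regularization scheme
to other activations \cite{LZ}. We know of no earlier determination of the growth
of $M(d)$, or of the best constant in \eqref{eq:interp} for $p\ne2$.

In this paper we construct examples that bound both constants from below, and we
prove matching upper bounds. With the standard Sobolev norms, $1\le p<\infty$ and
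$0\le m\le k$, the best constants on the cube satisfy
\[
  K(d,k,m,p)\asymp d^{\frac{m(k-m)}{k}\left(\frac1p-\frac12\right)_+},
  \qquad M(d)\asymp d^{\frac{k-1}{2}} .
\]
For $0<m<k$ and any fixed aperture below $\pi/2$, we also construct domains with
a cone condition on which $K$ is exponentially large. Thus \cite[Lemma 5.1]{LL}
fails in its stated generality. The error bounds of \cite{LL} survive, since they
use only the cube and $p=2$. Finally, we find the optimal recovery error,
uniformly in $d$ and $\delta$, on the unit ball of $W^{k,p}(\Omega)$ and, for
$p=1$, on the extended Barron unit ball. In the latter case the worst-case error
in $W^{m,1}(\Omega)$ is small only if $\delta$ is small compared with $d^{-m/2}$,
whatever method is used.

Section \ref{se_overview} reviews the norms and some facts on Legendre
expansions. Section \ref{se_interp} treats the interpolation constant, and
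Section \ref{se_M} treats $M(d)$. Section \ref{se_error} contains the error bound
analysis, and Section \ref{se_conclusion} concludes.

\section{Overview of the norms and of Legendre expansions}\label{se_overview}

Throughout, $k\ge1$ and $d\ge\max\{k,2\}$ are integers, $1\le p<\infty$,
$1/p+1/p'=1$, and
\[
  \beta:=\max\left\{\frac1p-\frac12,\,0\right\}.
\]
The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$
and $p$. We write $\|\cdot\|_r$ for the $\ell^r$ norm of the entries of a finite
array. Integrals and function norms are over $\Omega$ unless another set is
indicated.

\subsection{Sobolev norms}\label{subse_sobolev}
For an open set $G\subset\R^d$ we use the standard norms of \cite{Adams},
\[
  |u|_{j,p,G}^p=\sum_{|\alpha|=j}\|\partial^\alpha u\|_{L^p(G)}^p,\qquad
  \|u\|_{j,p,G}^p=\|u\|_{W^{j,p}(G)}^p=\sum_{i=0}^j|u|_{i,p,G}^p .
\]
Let $K_G(d,k,m,p)$ be the least constant in \eqref{eq:interp} with $G$ in place
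of $\Omega$, and let $K=K_\Omega$.

There are at most $d^m$ multi-indices of length $m$. For the componentwise order,
\begin{equation}\label{eq:count}
  \#\{\alpha:\alpha\le\gamma\}=\prod_i(\gamma_i+1)\le2^{|\gamma|}.
\end{equation}
In particular $\sum_{|\alpha|=j}|\partial^\alpha u|_{l,p}^p\asymp|u|_{j+l,p}^p$
for $j+l\le k$.

By \emph{subdivision} we mean the following operation on an inequality between
seminorms with the same exponent $p$. We cut $\Omega$ into $N^d$ cubes of side
$h=1/N$, apply the rescaled inequality on each, and add the $p$th powers. Each
seminorm of order $j$ acquires a factor $h^j$, and no new dependence on $d$
appears. The result then holds for all $h\in(0,1]$, because every such $h$ is
within a factor $2$ of some $1/N$.

\subsection{Network norms}
The extended Barron norm $\|f\|_{B_1^k}$ is the infimum of the total variation
$\|\rho\|$ over the signed measures $\rho$ such that
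\begin{equation}\label{eq:barron}
  f(x)=\int_{\|w\|_1+|b|=1}\sigma_k(w\cdot x+b)\di\rho(w,b),\qquad x\in\Omega .
\end{equation}
By homogeneity of $\sigma_k$, this is the norm used in \cite{LLMP,LL}. In
\eqref{eq:barron} we have $|w\cdot x+b|\le1$ and
$\sum_{|\alpha|=j}|w^\alpha|\le\|w\|_1^j\le1$. Differentiation under the integral
therefore gives
\begin{equation}\label{eq:embed}
  \|f\|_{k,1}\le(k+1)!\,\|f\|_{B_1^k}.
\end{equation}

As in \cite{LL}, the dictionary is
$\PP_k=\{\sigma_k(w\cdot x+b):\|w\|_2=1,\ |b|\le\sqrt d\}$. The variation norm
$\|\cdot\|_{\PP_k}$ is the norm whose unit ball is the closed convex hull of
$\pm\PP_k$ in $L^2(\Omega)$, and $\K(\PP_k)$ is the space on which it is finite.
By \cite[Theorem 2]{SX}, the Radon-BV seminorm, normalized as in \cite{LL}, is
\begin{equation}\label{eq:RBV}
  |f|_{\F_{k+1}}=\inf_{P\in\Poly_k}\|f-P\|_{\PP_k}.
\end{equation}
The bias range in \cite{SX} is slightly larger. This does not change
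\eqref{eq:RBV}, since neurons with $|b|\ge\sqrt d$ are polynomials on $\Omega$.

\subsection{Legendre expansions}
Put $\psi_n(t)=\frac{\sqrt{2n+1}}{n!}\,t^n(1-t)^n$. By Rodrigues' formula,
$L_n=(-1)^n\psi_n^{(n)}$ are the orthonormal Legendre polynomials on $(0,1)$. Set
$\psi_\gamma(x)=\prod_i\psi_{\gamma_i}(x_i)$ and
$L_\gamma(x)=\prod_iL_{\gamma_i}(x_i)$. The $L_\gamma$ with $|\gamma|\le l$ form
an orthonormal basis of $\Poly_l$. For $|\gamma|\le k$ and $u\in W^{k,1}(\Omega)$,
integration by parts gives
\begin{equation}\label{eq:rodrigues}
  \widehat u(\gamma):=\int uL_\gamma=\int\psi_\gamma\,\partial^\gamma u .
\end{equation}
At most $k$ factors of such a $\psi_\gamma$ differ from $1$. Hence
$0\le\psi_\gamma\lesssim1$, $\int\psi_\gamma\gtrsim1$, and
$|\partial^\nu\psi_\gamma|\lesssim1$ on $\Omega$ for all $\nu$.

\begin{lemma}\label{lem:tail}
Let $P\in\Poly_{2k}$ and
$t_\alpha=(\sum_{\gamma\ge\alpha}\widehat P(\gamma)^2)^{1/2}$. Then, for every
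$\alpha$,
\[
  \sum_{\nu\ge\alpha}\|\partial^\nu P\|_{L^2}^2\lesssim t_\alpha^2 .
\]
\end{lemma}
\begin{proof}
Only $|\nu|\le2k$ contributes. We have $\partial^\nu L_\gamma=0$ unless
$\gamma\ge\nu$. Differentiation is bounded in $L^2(0,1)$ on univariate
polynomials of degree at most $2k$. Applying this $|\nu|$ times to
$\sum_{\gamma\ge\nu}\widehat P(\gamma)L_\gamma$ gives
$\|\partial^\nu P\|_{L^2}\lesssim t_\nu$. By \eqref{eq:count},
$\sum_{\nu\ge\alpha}t_\nu^2\le4^kt_\alpha^2$.
\end{proof}

\section{Relationships among Sobolev norms in high dimension}\label{se_interp}

We first give the example that produces a power of $d$ when $p<2$. We then prove
the upper bounds on the cube, by different methods for $p\le2$ and $p>2$, and
finally turn to domains with a cone condition.

\subsection{A lower bound on every domain}
Let $1\le m\le k$ and $s=\lfloor d/m\rfloor$. Choose disjoint sets
$I_1,\dots,I_m\subset\{1,\dots,d\}$ of size $s$. For an integer $N\ge1$ define
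\begin{equation}\label{eq:uN}
  u_N(x)=\prod_{l=1}^m\Bigl(s^{-1/2}\sum_{i\in I_l}\cos(2\pi Nx_i)\Bigr).
\end{equation}
The number of nonzero derivatives of $u_N$ of order $j$ grows like $d^j$ up to
$j=m$, and stays of order $d^m$ afterwards.

\begin{lemma}\label{lem:example}
Let $1\le p\le2$ and $1\le m\le k$. Then
\begin{equation}\label{eq:uNnorms}
  \|u_N\|_{L^p}\le1,\qquad |u_N|_{m,p}\gtrsim d^{m\beta}N^m,\qquad
  \|u_N\|_{k,p}\lesssim d^{m\beta}N^k .
\end{equation}
Moreover, $K_G(d,k,m,p)\gtrsim d^{m\beta(1-m/k)}$ for every nonempty open set
$G\subset\R^d$.
\end{lemma}
\begin{proof}
The factors in \eqref{eq:uN} depend on disjoint sets of variables. Each has $L^2$
norm, and hence $L^p$ norm, at most $1$. This gives the first estimate.

The derivative $\partial^\alpha u_N$ vanishes unless $\supp\alpha$ consists of
one index from each of $r$ of the sets $I_l$, for some $0\le r\le m$. For given
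$r$ there are $\lesssim s^r$ such $\alpha$ with $|\alpha|\le k$, and each
satisfies $\|\partial^\alpha u_N\|_{L^p}\le s^{-r/2}(2\pi N)^k$. Since
$1-p/2=p\beta$, the third estimate follows. For $|\alpha|=r=m$ there are $s^m$
derivatives, each of norm $\asymp s^{-m/2}N^m$. This gives the second estimate.

Now take $0\ne\zeta\in C_c^\infty(G)$. We have $u_N(x)=u_1(Nx)$ with $u_1$
periodic. By the Leibniz rule and periodic averaging,
\[
  N^{-j}\|\zeta u_N\|_{j,p,G}\to\|\zeta\|_{L^p(G)}\,|u_1|_{j,p}
  \qquad(N\to\infty).
\]
Therefore $K_G\ge|u_1|_{m,p}\,|u_1|_{k,p}^{-m/k}\,\|u_1\|_{L^p}^{m/k-1}$, and
\eqref{eq:uNnorms} completes the proof.
\end{proof}

\subsection{The upper bound for \texorpdfstring{$1\le p\le2$}{p at most 2}}
By \eqref{eq:rodrigues}, averages of derivatives of $u$ are obtained by testing
$u$ against polynomials. These polynomials have controlled $L^2$ norm, but their
maximum can be larger by a power of $d$. The next lemma truncates them while
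keeping the form needed for integration by parts.

\begin{lemma}\label{lem:cutoff}
Let $z=(z_\gamma)_{|\gamma|\le k}$ be a nonzero real array and let $0<\eta<1$.
There is a smooth $\chi:\R^d\to[0,1]$ such that
$|\{x\in\Omega:\chi(x)\ne1\}|\le\eta$ and
\[
  \Bigl|\sum_\gamma z_\gamma\int\chi\psi_\gamma\,\partial^\gamma u\Bigr|
  \lesssim\eta^{-1/2}\|z\|_2\|u\|_{L^1}
  \qquad\text{for all }u\in W^{k,1}(\Omega).
\]
\end{lemma}
\begin{proof}
The function $\chi\psi_\gamma$ vanishes to order $\gamma_i$ on the faces
$x_i\in\{0,1\}$. Integration by parts and the Leibniz rule show that the sum
equals $\int u\sum_{|\mu|\le k}Z_\mu\,\partial^\mu\chi$, where
\[
  Z_\mu=\sum_{\gamma\ge\mu}(-1)^{|\gamma|}\binom\gamma\mu z_\gamma\,
  \partial^{\gamma-\mu}\psi_\gamma\in\Poly_{2k}.
\]
Fix $\mu$. For $i\notin\supp\mu$, the $i$th factor of
$\partial^{\gamma-\mu}\psi_\gamma$ is $\pm L_{\gamma_i}(x_i)$. So two terms of
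$Z_\mu$ are orthogonal unless their indices agree outside $\supp\mu$. Each class
of indices that agree there has at most $(k+1)^k$ members. Hence
$\|Z_\mu\|_{L^2}^2\lesssim\sum_{\gamma\ge\mu}z_\gamma^2$.

Consider the array $Y(x)=(\partial^\nu Z_\mu(x))_{\mu,\nu}$ of all derivatives of
all $Z_\mu$, and put $\Theta=\|Y\|_2^2$. By Lemma \ref{lem:tail} with $\alpha=0$
and by \eqref{eq:count}, $\int\Theta\le C_0\|z\|_2^2$ with $C_0=C_0(k)$. Fix a
smooth $F:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
Define
\[
  T=C_0\|z\|_2^2/\eta,\qquad \chi=F(\Theta/T).
\]
Markov's inequality gives $|\{\chi\ne1\}\cap\Omega|\le\eta$.

Let $D^l$ denote the array of all ordered partial derivatives of order $l\le k$.
Every entry of $D^lY$ is an entry of $Y$, and an entry with $|\nu|\le2k$ occurs
at most $(2k)^l$ times. Thus $\|D^lY\|_2\lesssim\|Y\|_2$ at every point. The
Euclidean norm is multiplicative on tensor products, so the product rule and the
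Cauchy--Schwarz inequality give
\[
  \|D^l\Theta\|_2\le\sum_{j=0}^l\binom lj\|D^jY\|_2\|D^{l-j}Y\|_2\lesssim\Theta .
\]
By the chain rule, $D^l\chi$ is a sum of $\lesssim1$ terms. Up to a permutation
of indices, each has the form
$F^{(r)}(\Theta/T)\bigotimes_{j=1}^r(D^{l_j}\Theta/T)$. Hence
$\|D^l\chi\|_2\lesssim1$ where $\Theta\le2T$, and $D^l\chi=0$ elsewhere. The
Cauchy--Schwarz inequality now gives
$|\sum_\mu Z_\mu\partial^\mu\chi|\lesssim T^{1/2}$ everywhere.
\end{proof}

\begin{proposition}\label{prop:compare}
Let $1\le p\le2$ and $1\le m\le k$. For all $u\in W^{k,p}(\Omega)$ and
$P\in\Poly_k$,
\[
  |u|_{m,p}\lesssim d^{m\beta}\|u\|_{L^1}+\sum_{j=m}^k|u-P|_{j,p}.
\]
\end{proposition}
\begin{proof}
Let $t_\alpha$ be as in Lemma \ref{lem:tail}. Below, $\alpha$ runs over the
multi-indices with $|\alpha|=m$ and $t_\alpha>0$. Put
$S=(\sum_\alpha t_\alpha^p)^{1/p}$. Since $p\le2$, Lemma \ref{lem:tail} gives
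$|P|_{m,p}\lesssim S$. It suffices to bound $S$, and we may assume $S>0$.

Define $z^\alpha_\gamma=t_\alpha^{p-2}\widehat P(\gamma)$ for $\gamma\ge\alpha$
and $z^\alpha_\gamma=0$ otherwise, and set $z=\sum_\alpha z^\alpha$. Then $z$ is
supported on $m\le|\gamma|\le k$, and
\[
  \|z^\alpha\|_2=t_\alpha^{p-1},\qquad
  \sum_\gamma z_\gamma\widehat P(\gamma)=S^p .
\]
Each $\gamma$ lies in the support of at most $2^k$ of the $z^\alpha$. Hence
$\|z\|_r\lesssim\|(t_\alpha^{p-1})_\alpha\|_r$ for $2\le r\le\infty$. We take
$r=p'$ and $r=2$. There are at most $d^m$ indices $\alpha$ and $1/2-1/p'=\beta$,
so
\begin{equation}\label{eq:z}
  \|z\|_{p'}\lesssim S^{p-1},\qquad \|z\|_2\lesssim d^{m\beta}S^{p-1}.
\end{equation}

Let $\chi$ be given by Lemma \ref{lem:cutoff}. By \eqref{eq:rodrigues},
\[
  S^p=\sum_\gamma z_\gamma\int\chi\psi_\gamma\partial^\gamma u
  +\sum_\gamma z_\gamma\int\chi\psi_\gamma\partial^\gamma(P-u)
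  +\sum_\gamma z_\gamma\int(1-\chi)\psi_\gamma\partial^\gamma P .
\]
By \eqref{eq:z}, the first sum is
$\lesssim\eta^{-1/2}d^{m\beta}S^{p-1}\|u\|_{L^1}$. By H\"older's inequality, the
second is $\lesssim S^{p-1}\sum_{j=m}^k|u-P|_{j,p}$. Since
$\|1-\chi\|_{L^2}\le\eta^{1/2}$, Lemma \ref{lem:tail} bounds the third by a
constant times
\[
  \eta^{1/2}\sum_\alpha\sum_{\gamma\ge\alpha}
  |z_\gamma^\alpha|\,\|\partial^\gamma P\|_{L^2}
  \lesssim\eta^{1/2}\sum_\alpha t_\alpha^{p-1}t_\alpha=\eta^{1/2}S^p .
\]
Choose $\eta=\eta(k,p)$ so that the third sum is at most $S^p/2$. Absorbing it
and dividing by $S^{p-1}$ gives the required bound.
\end{proof}

\begin{corollary}\label{cor:small}
For $1\le p\le2$ and $0<m<k$, we have $K(d,k,m,p)\lesssim d^{m\beta(1-m/k)}$.
\end{corollary}
\begin{proof}
The von Bahr--Esseen inequality \cite{vBE} states that
$\EE|\sum_i\Delta_i|^p\le2\sum_i\EE|\Delta_i|^p$ for martingale differences
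$\Delta_i$ and $1\le p\le2$. Given $v\in W^{1,p}(\Omega)$, let $\Delta_i$ be the
conditional expectation of $v-\int_0^1v\di x_i$ given $x_1,\dots,x_i$. These are
martingale differences with sum $v-\int v$, and
$\|\Delta_i\|_{L^p}\le\|\partial_iv\|_{L^p}$. Hence
\begin{equation}\label{eq:poincare}
  \Bigl\|v-\int v\Bigr\|_{L^p}\le2|v|_{1,p}.
\end{equation}

Let $P=\sum_{|\gamma|<k}\widehat u(\gamma)L_\gamma$, and let
$v=\partial^\gamma(u-P)$ with $|\gamma|<k$. By \eqref{eq:rodrigues},
$\int\psi_\gamma v=0$. Thus
$|\int v|\int\psi_\gamma=|\int\psi_\gamma(v-\int v)|$, and \eqref{eq:poincare}
gives $\|v\|_{L^p}\lesssim|v|_{1,p}$. Summing over $\gamma$ yields
$|u-P|_{j,p}\lesssim|u-P|_{j+1,p}$ for $j<k$. Therefore
$\|u-P\|_{k,p}\lesssim|u|_{k,p}$.

Proposition \ref{prop:compare} now gives
$|u|_{j,p}\lesssim d^{j\beta}\|u\|_{L^p}+|u|_{k,p}$ for $1\le j\le m$. By
subdivision and summation over $j$,
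\[
  \|u\|_{m,p}\lesssim d^{m\beta}h^{-m}\|u\|_{L^p}+h^{k-m}\|u\|_{k,p},
  \qquad 0<h\le1 .
\]
For $u\ne0$, take $h^k=d^{m\beta}\|u\|_{L^p}/\|u\|_{k,p}$ if this number is at
most $1$. Otherwise
$\|u\|_{m,p}\le\|u\|_{k,p}\le\|u\|_{k,p}^{m/k}(d^{m\beta}\|u\|_{L^p})^{1-m/k}$.
\end{proof}

\subsection{The upper bound for \texorpdfstring{$p>2$}{p greater than 2}}
For $p>2$ there is no dimension-free form of \eqref{eq:poincare}, as
$v=x_1+\dots+x_d$ shows. We use instead the classical identity
\begin{equation}\label{eq:div}
  \int(\dv X)^2=\int\sum_{i,j}\partial_jX_i\,\partial_iX_j .
\end{equation}
See \cite[Chapter 3]{Grisvard}, and \cite{CM} for its use with nonlinear
functions of a gradient. We need it for fields of the form
$X_i=x_i(1-x_i)\widetilde X_i$ with $\widetilde X\in C^1(\overline\Omega)$. For
smooth $\widetilde X$ it follows from two integrations by parts, since $X_j$ and
$\partial_iX_j$, $i\ne j$, vanish on the faces $x_j\in\{0,1\}$. The $C^1$ case
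follows by approximation. The crossing of the indices in \eqref{eq:div} is what
removes the dimension from the next estimate.

\begin{lemma}\label{lem:large}
For $p>2$ and $u\in W^{2,p}(\Omega)$, we have
$|u|_{1,p}\lesssim\|u\|_{L^p}+|u|_{2,p}$.
\end{lemma}
\begin{proof}
By density we may assume $u\in C^\infty(\overline\Omega)$. Write
$u_i=\partial_iu$ and $u_{ij}=\partial_i\partial_ju$. For $\varepsilon>0$ put
\[
  g=\Bigl(\varepsilon+\sum_i|u_i|^p\Bigr)^{1/p},\quad
  H=\Bigl(\sum_{i,j}|u_{ij}|^p\Bigr)^{1/p},\quad
  V_i=x_i(1-x_i)|u_i|^{p-2}u_i .
\]
Let $\omega=g^{-(p-2)/2}$ and $X=\omega V$. Since $p>2$, the identity
\eqref{eq:div} applies to $X$.

We have $\partial_jg=g^{1-p}\sum_l|u_l|^{p-2}u_lu_{lj}$, so H\"older's inequality
gives $\|\nabla g\|_p\le H$ at every point. Differentiating $X$ gives
\[
  |\partial_jX_i|\lesssim\omega|u_i|^{p-2}E_{ij},\qquad
  E_{ij}=\mathbf 1_{\{i=j\}}|u_i|+|u_{ij}|+\frac{|u_i|\,|\partial_jg|}{g},
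\]
and $\|E\|_p\le g+2H$. H\"older's inequality over the pairs $(i,j)$, with
exponents $p/(p-2)$, $p$ and $p$, yields
\[
  \sum_{i,j}|\partial_jX_i\,\partial_iX_j|
  \lesssim\omega^2\Bigl(\sum_{i,j}|u_i|^p|u_j|^p\Bigr)^{\frac{p-2}p}\|E\|_p^2
  \lesssim g^{p-2}(g+H)^2 .
\]
Also $|V\cdot\nabla\omega|\lesssim\omega g^{-1}\|V\|_{p'}\|\nabla g\|_p\le
g^{(p-2)/2}H$. Since $\omega\dv V=\dv X-V\cdot\nabla\omega$, we obtain from
\eqref{eq:div}
\[
  \|\omega\dv V\|_{L^2}^2\lesssim\int g^{p-2}(g+H)^2
  \le\|g\|_{L^p}^{p-2}\|g+H\|_{L^p}^2 .
\]
Because $\frac1{p'}=\frac12+\frac{p-2}{2p}$, it follows that
\[
  \|\dv V\|_{L^{p'}}\le\|\omega\dv V\|_{L^2}\|g\|_{L^p}^{(p-2)/2}
  \lesssim\|g\|_{L^p}^{p-2}\|g+H\|_{L^p}.
\]
Let $\varepsilon\to0$, and write $U=\|u\|_{L^p}$, $A=|u|_{1,p}$, $B=|u|_{2,p}$.
Then
\[
  \sum_i\int x_i(1-x_i)|u_i|^p=-\int u\dv V\lesssim UA^{p-2}(A+B).
\]
A smooth function on $[0,1]$ satisfies
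$\sup|v|\le6\int_0^1t(1-t)|v|\di t+\int_0^1|v'|\di t$. Apply this to $u_i$ in the
variable $x_i$, take $p$th powers, integrate and sum over $i$. We get
$A^p\le C(UA^{p-2}(A+B)+B^p)$ with $C=C(p)$. If $A>\Lambda(U+B)$ with
$\Lambda\ge1$, this implies $1\le3C/\Lambda$. Hence $A\lesssim U+B$.
\end{proof}

\begin{corollary}\label{cor:large}
For $p>2$ and $0<m<k$, we have $K(d,k,m,p)\lesssim1$.
\end{corollary}
\begin{proof}
Let $u\ne0$ and $1\le j<k$. Apply Lemma \ref{lem:large} and subdivision to all
$\partial^\alpha u$ with $|\alpha|\le j-1$. This gives
$\|u\|_{j,p}\lesssim h^{-1}\|u\|_{j-1,p}+h\|u\|_{j+1,p}$ for $0<h\le1$. The
choice $h^2=\|u\|_{j-1,p}/\|u\|_{j+1,p}$ yields
$\|u\|_{j,p}^2\le C\|u\|_{j-1,p}\|u\|_{j+1,p}$ with $C=C(k,p)$. So the sequence
$\log\|u\|_{j,p}+\frac12j^2\log C$, $0\le j\le k$, is convex, and
$K\le C^{m(k-m)/2}$.
\end{proof}

\subsection{Domains with a cone condition}
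A domain $G$ satisfies the cone condition with aperture $\kappa$ and height $r$
if for each $x\in G$ there is a unit vector $v$ such that
\[
  \{x+te:\ 0\le t\le r,\ \|e\|_2=1,\ \angle(e,v)\le\kappa/2\}\subset G .
\]
Our example is a small room attached to a large body, in the spirit of the
classical rooms and passages \cite{Fraenkel}. The radius of the door is a fixed
fraction of the radius of the room. A fixed cone then passes through the door,
while the relative volume near the door is exponentially small.

\begin{proposition}\label{prop:cone}
Let $0<m<k$, $0<\kappa<\pi/2$ and $\sin\kappa<q<1$. For every $d$ there is a
domain $G\subset\R^d$ of diameter at most $5$ that satisfies the cone condition
with aperture $\kappa$ and height $1/2$, and for which
\[
  K_G(d,k,m,p)\ge c\,q^{-\frac{md}{kp}},\qquad c=c(k,p,\kappa,q)>0 .
\]
\end{proposition}
\begin{proof}
Write $x=(x_1,x')$, $\theta=\kappa/2$ and $\varepsilon=\frac14q^{d/(p(k-m))}$.
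Let $D$ be the union of the open unit balls with centers $(1,y')$, where
$\|y'\|_2\le1$. Then $D\subset\{x_1>0\}$, and $D$ contains every $x$ with $x_1>0$
and $\|x\|_2\le1$. Let $B$ be the open ball of radius $\varepsilon$ centered at
$(-\varepsilon\cos\kappa,0)$. The set $G=D\cup B$ is a domain contained in
$\{\|x\|_2<1+\sqrt2\}$.

We verify the cone condition. A point of $D$ lies at distance $r<1$ from the
center of one of the unit balls, and we direct $v$ towards that center (any $v$
will do if $r=0$). The point $x+te$ of the cone has squared distance at most
$r^2-\sqrt2rt+t^2$ from the center. This is less than $1$ for $0\le t\le1/2$.

Every other point $x\in G$ lies in $B$ and has $x_1\le0$. Let
$a=(2\varepsilon\sin^2\theta,0)$ be the top point of $\partial B$, and direct $v$
from $x$ to $a$. For $y\in\partial B$ we have
$\|y-a\|_2^2=2\varepsilon(a_1-y_1)$. Thus $y_1$ has the same sign as
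$2\varepsilon\sin\theta-\|y-a\|_2$.

The line through $a$ and $x$ meets $\partial B$ again at a point $x^0$ with
negative first coordinate. The angle between $v$ and the tangent plane at $x^0$
is $\arcsin(\|x^0-a\|_2/(2\varepsilon))>\theta$. So a ray from $x^0$ at an angle
less than $\theta$ with $v$ enters $B$, and leaves it at some $y\in\partial B$.
If $y\ne a$, the triangle with vertices $x^0,y,a$ has circumradius at most
$\varepsilon$. The law of sines gives $\|y-a\|_2<2\varepsilon\sin\theta$. Hence
$y_1>0$, and the open ray lies in $B\cup\{x_1>0\}$.

Since $x-x^0$ is a positive multiple of $v$, each point of the cone at $x$ lies
on such an open ray. It also has norm at most $2\varepsilon+1/2\le1$. It
therefore belongs to $G$.

Now choose a smooth $\zeta:\R\to[0,1]$ with $\zeta(t)=1$ for
$t\le\sqrt{1-q^2}$ and $\zeta(t)=0$ for $t\ge\cos\kappa$. Define
\[
  u(x)=|B|^{-1/p}\,t^m\zeta(t),\qquad t=x_1/\varepsilon+\cos\kappa .
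\]
This function vanishes on $D$, and $|t|<1$ on $B$. Its derivatives of order
greater than $m$ vanish outside the cap $B\cap\{t>\sqrt{1-q^2}\}$. That cap lies
in a ball of radius $q\varepsilon$, so its volume is at most $q^d|B|$. On the
half of $B$ where $t<0$ we have $\partial_1^mu=m!\,\varepsilon^{-m}|B|^{-1/p}$.
Consequently,
\begin{equation}\label{eq:room}
\begin{gathered}
  \|u\|_{L^p(G)}\le1,\qquad |u|_{m,p,G}\ge\tfrac12\varepsilon^{-m},\\
  \|u\|_{k,p,G}\le C\bigl(\varepsilon^{-m}+q^{d/p}\varepsilon^{-k}\bigr)
  \le C'\varepsilon^{-m},
\end{gathered}
\end{equation}
with $C,C'$ independent of $d$. Thus $K_G\ge c\,\varepsilon^{-m(k-m)/k}$, which
proves the claim.
\end{proof}

The argument given for \cite[Lemma 5.1]{LL} interchanges an integral over $x$
with an integral over a set of directions that depends on $x$.
Proposition \ref{prop:cone} shows that this step cannot be repaired at polynomial
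cost for general domains.

\subsection{Summary of the bounds on the interpolation constant}

\begin{theorem}\label{thm:K}
Let $1\le p<\infty$, $0<m<k$ and $d\ge k$.
\begin{enumerate}[label=(\alph*)]
\item On the unit cube,
\[
  K(d,k,m,p)\asymp d^{\,c(k,m,p)},\qquad
  c(k,m,p)=\frac{m(k-m)}{k}\Bigl(\frac1p-\frac12\Bigr)_+ .
\]
\item Every nonempty open set $G\subset\R^d$ satisfies
$K_G(d,k,m,p)\gtrsim d^{\,c(k,m,p)}$.
\item For each fixed $\kappa\in(0,\pi/2)$, there are domains of diameter at most
$5$, satisfying the cone condition with aperture $\kappa$ and height $1/2$, on
which $K_G$ grows at least exponentially in $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $p\le2$, item (b) is Lemma \ref{lem:example}. For $p>2$, the last step of
that proof, applied to $\cos(2\pi Nx_1)$, gives $K_G\ge1$. Item (a) follows from
(b) and Corollaries \ref{cor:small} and \ref{cor:large}. Item (c) is
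Proposition \ref{prop:cone}.
\end{proof}

For $m=0$ and $m=k$ we have $K=1$, so item (a) holds in these cases too.

\section{Relationship between the variation norm and the Radon-BV seminorm}
\label{se_M}

We now turn to $M(d)$. Put $y=x-(\frac12,\dots,\frac12)$. For $Q\in\Poly_j$, let
$[Q]_j$ be the infimum of $\sum_i|a_i|$ over all finite representations
$Q=\sum_ia_iQ_i$ in which each $Q_i$ is a product of at most $j$ linear forms
$v\cdot y$ with $\|v\|_2\le1$. The empty product is $1$. Clearly
$[QQ']_{j+j'}\le[Q]_j[Q']_{j'}$.

\begin{lemma}\label{lem:product}
For $0\le j\le k$ and $Q\in\Poly_j$, we have
$\|Q\|_{\PP_k}\lesssim d^{-(k-j)/2}[Q]_j$.
\end{lemma}
\begin{proof}
Let $\|v\|_2=1$ and $|\tau|\le1/2$. Then $v\cdot y+\sqrt d\,\tau=v\cdot x+b$ with
$|b|\le\sqrt d$. Since $t^k=\sigma_k(t)+(-1)^k\sigma_k(-t)$, we have
$\|(v\cdot y+\sqrt d\,\tau)^k\|_{\PP_k}\le2$. Interpolation at $k+1$ fixed values
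of $\tau$ bounds each coefficient of this polynomial in $\tau$. Thus
$\|(v\cdot y)^l\|_{\PP_k}\lesssim d^{-(k-l)/2}\le d^{-(k-j)/2}$ for
$0\le l\le j$. The polarization identity
\[
  t_1\cdots t_l=\frac1{2^ll!}\sum_{\epsilon\in\{\pm1\}^l}
  \epsilon_1\cdots\epsilon_l\,(\epsilon_1t_1+\dots+\epsilon_lt_l)^l
\]
extends the bound to products of $l$ linear forms.
\end{proof}

\begin{lemma}\label{lem:projection}
The $L^2(\Omega)$-orthogonal projection $\Pi$ onto $\Poly_k$ satisfies
$\|\Pi g\|_{\PP_k}\lesssim\|g\|_{\PP_k}$ for all $g\in\K(\PP_k)$.
\end{lemma}
\begin{proof}
The balls of the variation norm are closed and convex in $L^2(\Omega)$, so it
suffices to treat $g=\sigma_k(w\cdot x+b)\in\PP_k$. Let $\sigma_0$ be the
Heaviside function. By \eqref{eq:rodrigues},
\[
  \Pi g=\sum_{j=0}^k\frac{k!}{(k-j)!}\int\sigma_{k-j}(w\cdot z+b)\,Q_{j,z}\di z,
  \qquad Q_{j,z}=\sum_{|\gamma|=j}w^\gamma\psi_\gamma(z)L_\gamma .
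\]
We have $\sigma_{k-j}(w\cdot z+b)\le(2\sqrt d)^{k-j}$ for $z\in\Omega$. By
Lemma \ref{lem:product}, it remains to show that $[Q_{j,z}]_j\lesssim1$.

Define polynomials $q_n(s,t)$ by the identity of formal power series
\[
  \log\sum_{n\ge0}\tau^n\psi_n(s)L_n(t)=\sum_{n\ge1}\tau^nq_n(s,t).
\]
Each $q_n$ is independent of $d$ and has degree at most $n$ in $t$, and
$q_1(s,t)=2\sqrt3\,\psi_1(s)(t-\frac12)$. Multiplying over the coordinates gives
\[
  \sum_{j\ge0}\tau^jQ_{j,z}=\exp\Bigl(\sum_{n\ge1}\tau^nA_n\Bigr),\qquad
  A_n(x)=\sum_iw_i^nq_n(z_i,x_i).
\]
Here $A_1$ is a linear form in $y$, so $[A_1]_1\lesssim\|w\|_2=1$. For
$2\le n\le k$ we have $[A_n]_n\lesssim\sum_i|w_i|^n\le1$. Finally, $Q_{j,z}$ is a
fixed linear combination of products $A_{n_1}\cdots A_{n_r}$ with
$n_1+\dots+n_r=j$. This proves the bound.
\end{proof}

The exponent in the next theorem is that of the largest ratio between the nuclear
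and Frobenius norms of tensors of order $k$; see \cite{LNSU}. The lower bound
uses random signs as in the Kahane--Salem--Zygmund inequality \cite{Kahane}.

\begin{theorem}\label{thm:M}
Let $k\ge1$ and $d\ge\max\{k,2\}$.
\begin{enumerate}[label=(\alph*)]
\item The least constant in \eqref{eq:M} satisfies $M(d)\asymp d^{(k-1)/2}$.
\item Every $f\in\K(\PP_k)$ satisfies
\[
  \|f\|_{\PP_k}\lesssim d^{(k-1)/2}\|f\|_{L^2}+|f|_{\F_{k+1}},
\]
and neither coefficient can be replaced by one of smaller order in $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P=\sum_{|\gamma|\le k}\widehat P(\gamma)L_\gamma$. There are
$\lesssim d^{k-1}$ indices with $|\supp\gamma|<k$, and $[L_\gamma]_k\lesssim1$
for each of them. The other $L_\gamma$ equal $12^{k/2}y_{i_1}\cdots y_{i_k}$ with
$i_1<\dots<i_k$. We group these by $(i_1,\dots,i_{k-1})$. Each of the at most
$d^{k-1}$ groups contributes $12^{k/2}y_{i_1}\cdots y_{i_{k-1}}(v\cdot y)$, where
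$v$ is the vector of its coefficients. The Cauchy--Schwarz inequality gives
$[P]_k\lesssim d^{(k-1)/2}\|P\|_{L^2}$. By Lemma \ref{lem:product},
$M(d)\lesssim d^{(k-1)/2}$.

For the lower bound, take disjoint index sets $I_1,\dots,I_k$ of size
$s=\lfloor d/k\rfloor$. There are signs $T_{i_1\dots i_k}$, $i_l\in I_l$, whose
multilinear form satisfies
\begin{equation}\label{eq:tensor}
  |T(v_1,\dots,v_k)|\lesssim\sqrt s\,\|v_1\|_2\cdots\|v_k\|_2,
  \qquad v_l\in\R^{I_l}.
\end{equation}
Indeed, for independent random signs and fixed unit vectors, Hoeffding's
inequality gives $\Pr(|T(v_1,\dots,v_k)|>t)\le2e^{-t^2/2}$. Each unit sphere has
a $\frac1{2k}$-net with at most $(1+4k)^s$ points. The norm of $T$ is at most
twice its maximum modulus on the product of these nets. A union bound proves
\eqref{eq:tensor}.

Put $P=\sum T_{i_1\dots i_k}L_1(x_{i_1})\cdots L_1(x_{i_k})$, so that
$\|P\|_{L^2}^2=s^k$. For $g=\sigma_k(w\cdot x+b)\in\PP_k$, \eqref{eq:rodrigues}
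gives
\[
  \int gP=k!\int\sigma_0(w\cdot x+b)\,T(v_1(x),\dots,v_k(x))\di x,\qquad
  v_l(x)=(w_i\psi_1(x_i))_{i\in I_l}.
\]
Since $\|v_l(x)\|_2\le1$, we have $|\int gP|\lesssim\sqrt s$. This bound passes
to the closed convex hull of $\pm\PP_k$. Hence
$s^k=\int P^2\lesssim\sqrt s\,\|P\|_{\PP_k}$, and $M(d)\gtrsim s^{(k-1)/2}$. This
proves (a).

For any $P\in\Poly_k$ we have $f=\Pi f+(I-\Pi)(f-P)$. Item (a),
Lemma \ref{lem:projection} and \eqref{eq:RBV} give the inequality in (b).
Conversely, suppose that $\|f\|_{\PP_k}\le A\|f\|_{L^2}+B|f|_{\F_{k+1}}$ on
$\K(\PP_k)$, with $A,B\ge0$. Polynomials show that $A\ge M(d)$. If $B<1$, then
\eqref{eq:RBV} makes the variation norm equivalent to the $L^2$ norm on
$\K(\PP_k)$. This is impossible, because that space is infinite-dimensional and
its unit ball is compact in $L^2(\Omega)$.
\end{proof}

\section{Regularization and error bound analysis}\label{se_error}

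For a class $\mathcal C\subset W^{m,p}(\Omega)$, define the optimal error
\[
  e_{m,p}(\mathcal C,\delta)=\inf_{\mathcal A}\
  \sup\bigl\{\|f-\mathcal A(f^\delta)\|_{m,p}:
  f\in\mathcal C,\ \|f-f^\delta\|_{L^p}\le\delta\bigr\},
\]
where $\mathcal A$ runs over all maps from $L^p(\Omega)$ to $W^{m,p}(\Omega)$.
For convex symmetric $\mathcal C$ we use the standard estimate \cite{MR}
\begin{equation}\label{eq:modulus}
\begin{gathered}
  \varpi\le e_{m,p}(\mathcal C,\delta)\le2\varpi,\\
  \varpi=\sup\{\|f\|_{m,p}:f\in\mathcal C,\ \|f\|_{L^p}\le\delta\}.
\end{gathered}
\end{equation}
The lower bound holds because $f$ and $-f$ both fit the data $f^\delta=0$. For
the upper bound, one returns any element of $\mathcal C$ that fits the data.

\subsection{Recovery under a Sobolev norm bound}

\begin{theorem}\label{thm:sobolev}
Let $1\le p<\infty$, $0<m<k$ and $d\ge k$, and let $\mathcal W$ be the unit ball
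of $W^{k,p}(\Omega)$. For all $\delta>0$,
\[
  e_{m,p}(\mathcal W,\delta)\asymp\min\bigl\{1,(d^{m\beta}\delta)^{1-m/k}\bigr\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:K} and \eqref{eq:modulus}. For the
lower bound, let $N=\lceil(d^{m\beta}\delta)^{-1/k}\rceil$ and
$f=c\,d^{-m\beta}N^{-k}u_N$. If $p>2$, replace $u_N$ by $\cos(2\pi Nx_1)$, which
satisfies \eqref{eq:uNnorms} with $\beta=0$. For small $c=c(k,p)$ we have
$f\in\mathcal W$, $\|f\|_{L^p}\le\delta$ and $\|f\|_{m,p}\gtrsim N^{m-k}$.
\end{proof}

\subsection{Regularization with the extended Barron norm penalty}
We now take $p=1$ in \eqref{eq:noise}. Combining \eqref{eq:embed} with
Theorem \ref{thm:K} would give the exponent $1-m/k$. A better exponent results
from choosing the polynomial in Proposition \ref{prop:compare} neuron by neuron.

\begin{lemma}\label{lem:barron}
Let $1\le m\le k$, $\|f\|_{B_1^k}\le1$ and $\|f\|_{L^1}\le\delta$. Then
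\[
  \|f\|_{m,1}\lesssim\min\bigl\{1,(d^{m/2}\delta)^{1-\frac m{k+1}}\bigr\}.
\]
\end{lemma}
\begin{proof}
Choose $\rho$ in \eqref{eq:barron} with $\|\rho\|\le2$. Cut $\Omega$ into cubes
$Q$ of side $h=1/N$ with centers $x_Q$, and put
\[
  P_Q(x)=\int(w\cdot x+b)^k\,\mathbf 1_{\{w\cdot x_Q+b>0\}}\di\rho(w,b).
\]
Rescaling Proposition \ref{prop:compare} to each $Q$ and summing gives
\begin{equation}\label{eq:local}
  |f|_{m,1}\lesssim d^{m/2}h^{-m}\delta
  +\sum_{j=m}^kh^{j-m}\sum_Q|f-P_Q|_{j,1,Q}.
\end{equation}

Fix $(w,b)$. We may assume $w\ne0$, since constants do not contribute to the last
sum. Let $x$ be uniform on $\Omega$, and let $Q$ be the cube containing $x$. The
variables $Y=w\cdot x_Q+b$ and $\xi=w\cdot(x-x_Q)$ are independent. The neuron
and its polynomial differ only where exactly one of $Y$ and $Y+\xi$ is positive.
There $|Y|\le|\xi|$ and $|Y+\xi|\le|\xi|\le h$. Since
$\sum_{|\alpha|=j}|w^\alpha|\le1$, this neuron contributes at most
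$k!\,h^{k-j}\Pr(|Y|\le|\xi|)$ to $\sum_Q|f-P_Q|_{j,1,Q}$, per unit mass of
$|\rho|$.

By Ball's theorem \cite{Ball}, every hyperplane section of the unit cube has
$(d-1)$-dimensional volume at most $\sqrt2$. So the density of
$Y+\xi=w\cdot x+b$ is at most $\sqrt2/\|w\|_2$. Put $r=h\|w\|_2$. Then
$\EE\xi^2=r^2/12$, and hence $\Pr(|\xi|\le r)\ge11/12$. By independence, for
$t\ge0$,
\[
  \tfrac{11}{12}\Pr(|Y|\le t)\le\Pr(|Y+\xi|\le t+r)
  \le\frac{2\sqrt2\,(t+r)}{\|w\|_2}.
\]
Taking $t=|\xi|$ and averaging gives $\Pr(|Y|\le|\xi|)\lesssim h$.

Thus $\sum_Q|f-P_Q|_{j,1,Q}\lesssim h^{k+1-j}$. Insert this in \eqref{eq:local}
and add the corresponding bounds for lower orders. We obtain
\[
  \|f\|_{m,1}\lesssim d^{m/2}h^{-m}\delta+h^{k+1-m},\qquad 0<h\le1 .
\]
If $d^{m/2}\delta\le1$, take $h^{k+1}=d^{m/2}\delta$. Otherwise use
\eqref{eq:embed}.
\end{proof}

Consider the Tikhonov functional of \cite{LLMP,LL}, with the misfit measured in
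$L^1$:
\begin{equation}\label{eq:tikhonov}
  J_\lambda(g)=\|g-f^\delta\|_{L^1}^2
  +\lambda\Bigl(\frac1n\sum_{i=1}^n|a_i|(\|w_i\|_1+|b_i|)^k\Bigr)^2 .
\end{equation}
It is minimized over the parameters in \eqref{eq:shallow}. A minimizer exists for
$\lambda>0$, since we may normalize $\|w_i\|_1+|b_i|=1$, and the penalty then
confines the $a_i$ to a compact set.

\begin{theorem}\label{thm:barron}
Let $1\le m\le k$, $d\ge\max\{k,2\}$ and $\delta>0$, and let
$\mathcal B=\{f:\|f\|_{B_1^k}\le1\}$.
\begin{enumerate}[label=(\alph*)]
\item The optimal error under $L^1$ noise satisfies
\[
  e_{m,1}(\mathcal B,\delta)\asymp
  \min\bigl\{1,(d^{m/2}\delta)^{1-\frac m{k+1}}\bigr\}.
\]
\item Let $f\in\mathcal B$, $\|f-f^\delta\|_{L^1}\le\delta$ and
$\sqrt\lambda=\delta+n^{-1/2}$. Every minimizer $f_{n,\lambda}^\delta$ of
\eqref{eq:tikhonov} satisfies
\[
  \|f-f_{n,\lambda}^\delta\|_{m,1}\lesssim
  \min\Bigl\{1,\bigl(d^{m/2}(\delta+n^{-1/2})\bigr)^{1-\frac m{k+1}}\Bigr\}.
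\]
For $n\ge\delta^{-2}$ this is the optimal order in both $d$ and $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from Lemma \ref{lem:barron} and
\eqref{eq:modulus}. For the lower bound, let $\varphi\in C^{k+1}[-1,1]$. For
$|t|\le1$, Taylor's formula reads
\[
  \varphi(t)=\sum_{j=0}^k\frac{\varphi^{(j)}(-1)}{j!}(t+1)^j
  +\frac1{k!}\int_{-1}^1\varphi^{(k+1)}(\tau)\sigma_k(t-\tau)\di\tau .
\]
On this interval, each $(t+1)^j$ is a fixed linear combination of the functions
$\sigma_k(t+l)$, $l=1,\dots,k+1$. Hence
$\|\varphi(w\cdot x)\|_{B_1^k}\lesssim\|\varphi\|_{C^{k+1}}$ when $\|w\|_1=1$.

With the notation of \eqref{eq:uN}, $s^{-m/2}u_N$ is an average of products
$\prod_l\cos(2\pi Nx_{i_l})$. Each product is an average of functions
$\cos(2\pi Nm\,w\cdot x)$ with $\|w\|_1=1$. Therefore
$\|u_N\|_{B_1^k}\lesssim d^{m/2}N^{k+1}$. Take
\[
  N=\bigl\lceil(d^{m/2}\delta)^{-1/(k+1)}\bigr\rceil,\qquad
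  f=c\,d^{-m/2}N^{-k-1}u_N,
\]
with $c=c(k)$ small. Then $f\in\mathcal B$. By \eqref{eq:uNnorms},
$\|f\|_{L^1}\le\delta$ and $\|f\|_{m,1}\gtrsim N^{m-k-1}$. This proves (a).

For (b), we use Maurey's sampling argument \cite{Barron}. Choose $\rho$ in
\eqref{eq:barron} with $\|\rho\|\le2$, and draw $n$ neurons independently from
$|\rho|/\|\rho\|$, with weights $a_i=\pm\|\rho\|$ given by the sign of $\rho$.
(If $\rho=0$, take the zero network.) The neurons are bounded by $1$, so some
realization $f_n$ satisfies
$\|f-f_n\|_{L^1}\le\|f-f_n\|_{L^2}\le2n^{-1/2}$. Thus
\[
  J_\lambda(f_{n,\lambda}^\delta)\le J_\lambda(f_n)
  \le(\delta+2n^{-1/2})^2+4\lambda\le8\lambda .
\]
It follows that $\|f-f_{n,\lambda}^\delta\|_{B_1^k}\le4$ and
$\|f-f_{n,\lambda}^\delta\|_{L^1}\le4\sqrt\lambda$. Now apply
Lemma \ref{lem:barron} to $(f-f_{n,\lambda}^\delta)/4$.
\end{proof}

\subsection{Discussion of the error bounds}
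\begin{enumerate}
\item The bounds in \cite[Theorems 5.2--5.4]{LL} contain a factor $d^{c(k,m,2)}$.
Theorem \ref{thm:K} shows that it can be deleted. The third bound also contains
$M(d)$, for which no upper estimate was given. Theorem \ref{thm:M} shows that
this factor grows polynomially.

\item Under $L^1$ noise, the dimension affects derivative recovery for every
method. The data approximate $f$ itself within $\delta$, and $\mathcal B$ is
bounded in $W^{k,1}(\Omega)$ uniformly in $d$. Yet, along a sequence of pairs
$(d,\delta)$, the optimal $W^{m,1}$ error on $\mathcal B$ tends to zero if and
only if $d^{m/2}\delta\to0$.

\item On the domains of Proposition \ref{prop:cone}, numerical differentiation
under a Sobolev norm bound suffers from the curse of dimensionality, even for
$p=2$. By \eqref{eq:room}, the unit ball of $W^{k,p}(G)$ contains a function with
exponentially small $L^p$ norm whose $W^{m,p}$ norm is bounded below
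independently of $d$. An exponentially small noise level is therefore necessary
to reach a sufficiently small fixed error.

\item All exponents refer to the standard norms of Subsection
\ref{subse_sobolev}, in which the derivatives are summed in $\ell^p$. Norms that
are equivalent to these only up to powers of $d$ may have other exponents.
\end{enumerate}

\section{Conclusion}\label{se_conclusion}
We have determined the growth in $d$ of the Sobolev interpolation constant on the
unit cube for all $1\le p<\infty$, and that of the constant $M(d)$ linking the
variation norm with the Radon-BV seminorm. These results yield the optimal
recovery error on Sobolev balls and, for $p=1$, on the extended Barron ball. We
have also shown that a fixed cone condition does not prevent exponential growth
of the interpolation constant.

Two questions remain. The construction in Proposition \ref{prop:cone} needs an
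aperture below $\pi/2$, and we do not know whether a larger aperture forces a
polynomial bound. We have also not determined the joint dependence on $d$ and
$\delta$ of the optimal error on the extended Barron ball for $1<p<2$.

\end{document}
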